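# Long-term Fairness at the Minimax Limit: Exact Unfairness and Optimal Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision systems that run for a long time should keep the accumulated disparity between groups small, even when the disparity function changes over time. Du, Muthirayan, Khargonekar and Shen modeled this task as online optimization with a long-term equality constraint. They obtained $O(T^{2/3})$ unfairness, with a dynamic regret that grows with the total variation of the constraints. We give an algorithm, RePay, that is optimal in both measures for affine disparities. Under their assumptions and after a bounded transient, its accumulated unfairness is at most the change of the constraint in the latest slot. This bound is exact, including the constant. Its regret is $O(\sqrt{T(1+P)})$ against every per-slot fair sequence of path length $P$, even if the total variation is linear in $T$. We determine the dimension-free minimax regret, up to a universal factor, jointly in the horizon, path length, total variation, per-slot variation and margin. For non-affine disparities, we show that first-order feedback cannot give sublinear dimension-free bounds. With a per-slot optimization oracle, bounded unfairness and regret linear in the path length are attainable without convexity.

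## I. Introduction

Automated systems approve loans and allocate energy in real time. Exact parity between groups in every time slot is usually out of reach, because each decision precedes the data that determine its effect. Long-term fairness asks instead that the signed disparities nearly cancel over time.

Du et al. [1] studied this requirement with time-varying disparity functions. Their algorithm, LoTFair, adapts the saddle-point method of [2]. They assume that each disparity function can be pushed to either sign by a margin $\epsilon$, and that it changes by at most $\bar V<\epsilon$ per slot. Let $P^*$ be the path length of the per-slot fair minimizers and $V$ the total variation of the constraints. LoTFair has the bounds in the first row of Table I. If $V^+=\max\{P^*,V\}$ is known, it can be tuned to regret $O(\sqrt{TV^+})$ and unfairness $O(T/V^+)$.

An affine equality is a pair of convex inequalities, so the general methods [3]–[5] also apply. They need no margin, and [4], [5] even bound the sum of absolute violations. However, their unfairness bounds grow with $T$ or $V$. Constant violation [3] and zero violation [6] are known for slowly changing inequality constraints, and [7] gives bounds for structured drift. These results need strictly feasible points, and the pair $g_t\le0$, $-g_t\le0$ has none.

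**Table I.** Affine disparities under the assumptions of [1], with problem constants suppressed. $P$ is the path length of an arbitrary per-slot fair comparator.

| Method | Dynamic regret | Accumulated unfairness |
|---|---|---|
| LoTFair [1] | $T^{1/3}(P^*+V)+T^{2/3}$ | $T^{2/3}$ |
| Liu et al. [3] | $\sqrt{T(1+P^*)}+V$ | $\sqrt T+V$ |
| Wang et al. [4] | $\sqrt{T(1+P^*)}$ | $1+V$ |
| Supantha and Sinha [5] | $\sqrt{T(1+P)}$ | $\sqrt{T(1+P^*)}$ |
| **RePay** | $\sqrt{T(1+P)}$ | $\le\bar V$ after a bounded transient |

This paper treats the accumulated disparity as a debt to be repaid in the next slot. The rule attains the exact minimax unfairness for every profile of constraint changes, including changes larger than the margin. The main difficulty is the cost of repayment. A repayment is planned with an outdated constraint, so it creates new debt. We control this effect and show that the resulting regret, given in (14), cannot be improved. We also show that the guarantees of [1], which are stated for convex disparities, fail in that generality, and we give a replacement that covers nonconvex disparities.

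Section II sets up the problem, and Section III gives the algorithms. Section IV relates them to two applications. Section V states the guarantees, which are proved in the appendices.

## II. Problem Formulation

In slot $t=1,\dots,T$ the learner picks $x_t\in\mathcal X\subset\mathbb R^n$. It incurs a loss $f_t(x_t)$ and a disparity $g_t(x_t)\in\mathbb R^m$. It then observes a subgradient $\nabla_t\in\partial f_t(x_t)$ and the function $g_t$, which is the feedback used by LoTFair. The two-group problem of [1] has $m=1$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$ and $|\cdot|$ for any fixed norm on $\mathbb R^m$.

The learner wants a small total loss while keeping

$$\mathcal F_t=\sum_{s=1}^t g_s(x_s),\qquad \mathcal F_0=0, \tag{1}$$

close to zero at every time. The fair decisions of slot $t$ form the set $\mathcal Z_t=\{x\in\mathcal X:g_t(x)=0\}$.

The learner starts from a model $g_0$. This is either a known function satisfying the same assumptions as the other $g_t$, or $g_0\equiv0$ if nothing is known. Constraint changes are measured by

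$$v_t=\max_{x\in\mathcal X}|g_t(x)-g_{t-1}(x)|,\qquad V=\sum_{t=1}^Tv_t,\qquad S=\sum_{t=1}^Tv_t^2. \tag{2}$$

We say that $g_t$ *has margin* $\epsilon$ if $g_t(\mathcal X)\supseteq\{a:|a|\le\epsilon\}$. For a continuous scalar $g_t$ on a convex set, this means that $g_t\le-\epsilon$ at one point and $g_t\ge\epsilon$ at another, as in [1]. These points may move with $t$.

## III. Method

First let each $g_t$ be affine with margin $\epsilon$. Let $G$ bound the subgradients and $R$ the diameter of $\mathcal X$. After slot $t$ the algorithm uses any number $\epsilon_t\ge\epsilon$ such that $g_t$ has margin $\epsilon_t$. One choice is $\epsilon_t=\epsilon$. Another is the largest margin of the observed $g_t$, which requires no knowledge of $\epsilon$. The value $\epsilon_0>0$ is arbitrary.

**Repayment.** Given a proposal $y_t\in\mathcal Z_{t-1}$, choose a share $\theta_t$ and a point $z_t\in\mathcal X$ with

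$$\theta_t=\min\Big\{1,\frac{|\mathcal F_{t-1}|}{\epsilon_{t-1}}\Big\},\qquad g_{t-1}(z_t)=-\epsilon_{t-1}\frac{\mathcal F_{t-1}}{|\mathcal F_{t-1}|}. \tag{3}$$

If $\mathcal F_{t-1}=0$, take $z_t=y_t$. The decision is

$$x_t=(1-\theta_t)y_t+\theta_tz_t. \tag{4}$$

**Proposals.** Experts indexed by the integers $|i|\le\lceil\frac12\log_2(2T)\rceil$ run projected gradient descent:

$$y_{t+1}^i=\Pi_{\mathcal Z_t}(y_t^i-\eta_i\nabla_t),\qquad \eta_i=\frac{2^iR}{G\sqrt T}. \tag{5}$$

Each expert also tracks the share that it might have to spend on repayment:

$$\theta_{t+1}^i=(1-\theta_t^i)e_t^i+\theta_t^i\kappa_t,\qquad e_t^i=\min\Big\{1,\frac{|g_t(y_t^i)|}{\epsilon_t}\Big\},\qquad \kappa_t=\min\Big\{1,\frac{v_t}{\epsilon_t}\Big\}. \tag{6}$$

The first term is the debt caused by the proposal. The second is the debt caused by repayment itself.

**Aggregation.** Normalize the linearized loss as

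$$\ell_t(x)=\frac{\langle\nabla_t,x\rangle-\min_{x'\in\mathcal X}\langle\nabla_t,x'\rangle}{GR}\in[0,1].$$

Each expert is charged for its loss and its share, and a probability vector $p_t$ is updated:

$$c_t^i=(1-\theta_t^i)\ell_t(y_t^i)+4\theta_t^i,\qquad p_{t+1}^i\propto p_t^i\exp\Big(-\frac{c_t^i}{4\sqrt T}\Big). \tag{7}$$

The proposal weights each expert by the part of its slot that remains after repayment:

$$\bar\theta_t=\sum_ip_t^i\theta_t^i,\qquad w_t^i=\frac{p_t^i(1-\theta_t^i)}{1-\bar\theta_t},\qquad y_t=\sum_iw_t^iy_t^i. \tag{8}$$

If $\bar\theta_t=1$, set $w_t=p_t$. In both cases $p_t^i(1-\theta_t^i)=(1-\bar\theta_t)w_t^i$.

> **Algorithm 1 (RePay).** Start with $y_1^i\in\mathcal Z_0$, $\theta_1^i=0$ and $p_1^i\propto2^{-|i|}$. For $t=1,\dots,T$:
> 1. Form $y_t$ by (8).
> 2. Play $x_t$ given by (3) and (4).
> 3. Observe $\nabla_t$ and $g_t$, and update $\mathcal F_t$.
> 4. Update the experts and weights by (5)–(7).

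For $m=1$, a slot requires one subgradient, $O(\log T)$ projections and a constant number of linear optimizations over $\mathcal X$. No path length or variation bound is supplied to the algorithm.

If $g_t$ is not affine, averaging no longer preserves fairness. We then devote whole slots to repayment. This variant observes $f_t$ in full and uses an oracle for the per-slot problems.

> **Algorithm 2 (threshold version).** Fix $h\in(0,\epsilon]$ and $x_0^*\in\mathcal Z_0$. For $t=1,\dots,T$:
> 1. If $|\mathcal F_{t-1}|<h$, play $x_t=x_{t-1}^*$.
> 2. Otherwise play $x_t$ with $g_{t-1}(x_t)=-\min\{|\mathcal F_{t-1}|,\epsilon\}\,\mathcal F_{t-1}/|\mathcal F_{t-1}|$.
> 3. Observe $f_t$ and $g_t$, and compute $x_t^*\in\arg\min_{\mathcal Z_t}f_t$.

Several ingredients come from earlier work. Online gradient descent is due to [8], the ensemble of step sizes to [9], and projection onto revealed constraint sets appears in [10]. Feeding back an accumulated residual is the idea of error feedback [11]. Comparing a true state with simulated states under slowly changing weights is familiar from online Markov decision processes [12], and the weights (8) have the form used for confidence-rated experts [13]. Replaying the previous solution appears in [14], [6]. The new elements are the debt model (6), its coupling to the true debt, and the resulting matching bounds.

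## IV. Practical Applications

### A. Classification

Suppose that an applicant with features $d$ is approved with probability $\sum_jx_jh_j(d)$, where the $h_j$ are fixed scorers and $x$ lies in the simplex. With $m+1$ groups, let $g_t(x)$ list the differences between each group's approval rate and that of a reference group. This map is affine. The cross-entropy is convex in $x$, and it is Lipschitz if the scores stay away from $0$ and $1$. Algorithm 1 therefore applies whenever the margin condition holds.

For the logistic model in [1], the parity gap is a difference of averages of sigmoids. It is Lipschitz but in general not convex. On a bounded parameter set, this is the setting of Algorithm 2.

### B. Peer-to-peer Electricity Market

In the market model of [1], the cost and the satisfaction gap are affine in the matrix of trades. The physical limits give a closed convex set $\mathcal X_t\subseteq\mathcal X$ that is known before slot $t$.

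The proofs in [1] use $x_t^*$ and the margin points of $g_t$ as candidates for $x_{t+1}$, so they take these points to lie in $\mathcal X_{t+1}$. Under the same convention, Theorem 1 and Theorem 2(a),(b) hold with unchanged proofs. One defines $\mathcal Z_t$ and the margin of $g_t$ within $\mathcal X_{t+1}$, and chooses $z_t\in\mathcal X_t$.

## V. Performance Analysis

### A. Performance Metrics

Unfairness is measured by $|\mathcal F_t|$ at every time $t$. For a comparator $u=(u_1,\dots,u_T)$ with $u_t\in\mathcal Z_t$, define

$$\mathcal R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad D=R(R+2P). \tag{9}$$

The dynamic regret of [1] is the case $u_t=x_t^*\in\arg\min_{\mathcal Z_t}f_t$. We then write $P^*$ and $D^*$.

### B. Performance Bounds

*Assumption 1:* Each $f_t$ is convex and each $g_t$ is affine.

*Assumption 2:* Each $f_t$ is $G$-Lipschitz, and observed subgradients have norm at most $G$.

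*Assumption 3:* $\mathcal X$ is compact and convex, with diameter at most $R$.

*Assumption 4:* Each $g_t$ with $t\ge1$ has margin $\epsilon>0$.

*Assumption 5:* $v_t\le\bar V<\epsilon$ for $t\ge2$. We write $\rho=\epsilon-\bar V$.

Assumption 1 is stated in [1] for convex $g_t$. The regret proof there needs $(\lambda_1-\lambda_2)g_t$ to be convex for either sign of the difference of the multipliers, which means that $g_t$ is affine. Theorem 5 shows that this restriction cannot simply be dropped.

Let $L$ be a common Lipschitz constant of $g_1,\dots,g_T$. The algorithms do not use it. Assumption 4 implies $LR\ge2\epsilon$. All upper bounds below hold for every realized sequence, so the environment may be adaptive.

The fairness bound is given by Lindley's queue recursion [15], started at $q_0=0$:

$$q_t=(q_{t-1}-\epsilon)_++v_t=\max_{1\le s\le t}\Big\{\sum_{r=s}^tv_r-(t-s)\epsilon\Big\}. \tag{10}$$

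**Theorem 1:** Under Assumptions 1–4, Algorithm 1 satisfies

$$|\mathcal F_t|\le q_t\qquad\text{for all }t.$$

If Assumption 5 also holds, then $q_t\le\max\{v_1,\bar V\}$ for all $t$, and $q_t=v_t$ for $t\ge2+v_1/\rho$. If in addition $v_1\le\epsilon$, then $q_t=v_t$ for all $t$.

*Proof: Appendix A.*

If $|g_t|\le M$ and $g_0\equiv0$, then $\max\{v_1,\bar V\}\le M$. The fairness bound of [1] exceeds $2M$ for every choice of step sizes. Formula (10) also shows that Assumption 5 is not needed for bounded unfairness. It suffices that the variation over every window exceed $\epsilon$ times the window length by at most a constant.

The next theorem bounds the regret of the same algorithm.

**Theorem 2:** Under Assumptions 1–4, Algorithm 1 has the following guarantees, simultaneously for all comparators with $u_t\in\mathcal Z_t$.

(a) For arbitrary constraint changes,

$$\mathcal R_T(u)\le9G\sqrt{TD}+\frac{5GR}{\epsilon}V. \tag{11}$$

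(b) If Assumption 5 holds, then with $W=\sqrt T+\sqrt S/\rho$,

$$\mathcal R_T(u)\le\frac{47GRL}{\epsilon}\,W\sqrt D. \tag{12}$$

(c) If Assumption 5 holds and $\epsilon_t\equiv\epsilon$, then

$$\sum_{t=1}^T\min\{|\mathcal F_t|,\epsilon\}\le\min\big\{V,\;48LW\sqrt{D^*}\big\}. \tag{13}$$

*Proof: Appendix B.*

For all step sizes, the regret bound of [1] is at least $G\sqrt{TD^*}+2GR(V-v_1)/\rho$. Apart from a universal factor and the initial term $v_1$, (11) is thus never worse. Since $S\le v_1^2+T\bar V^2$, the bound (12) is $O(\sqrt{T(1+P)})$ however large $V$ is. For example, if $v_t=\epsilon/2$ in every slot and $P^*=O(1)$, the regret bound of [1] is vacuous. RePay then has regret $O(\sqrt T)$ and $|\mathcal F_t|\le\epsilon/2$.

When $v_1\le\epsilon$, part (c) gives

$$\sum_{t=1}^T|\mathcal F_t|=O\big(\min\{V,\sqrt{T(1+P^*)}\}\big).$$

The unfairness *summed over all horizons* thus has the order that [4], [5] give for a single horizon. The same order bounds $\sum_t|g_t(x_t)|$, because $g_t(x_t)=\mathcal F_t-\mathcal F_{t-1}$.

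We turn to optimality. Fix $T,G,R,\epsilon$ and budgets

$$0<\bar V<\epsilon,\qquad \bar V\le V\le T\bar V,\qquad 0\le P\le R(T-1),\qquad L\ge8\epsilon/R.$$

Let $\mathcal C$ consist of the instances with $m=1$, in any dimension, that satisfy Assumptions 1–5 and have $L$-Lipschitz $g_t$, $v_1\le\bar V$ and $\sum_tv_t\le V$. Define

$$\Psi=G\sqrt{TD}+\frac{GR}{\epsilon}\min\Big\{V,\;L\sqrt D\Big(\sqrt T+\frac{\sqrt{\bar VV}}{\epsilon-\bar V}\Big)\Big\}. \tag{14}$$

On $\mathcal C$ we have $S\le\bar VV$. Hence RePay has $|\mathcal F_t|\le\bar V$ and regret at most $47\Psi$ against comparators of path length at most $P$.

**Theorem 3:** Consider any randomized algorithm, even one that observes $f_t$ and $g_t$ in full and knows all parameters.

(a) Fix $\epsilon>0$, numbers $v_1,\dots,v_T\ge0$, a time $t$ and $\delta>0$. There is an instance satisfying Assumptions 1–4, with constraint changes at most $v_1,\dots,v_T$, on which $\mathbb E|\mathcal F_t|\ge q_t-\delta$.

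(b) Suppose that on every instance in $\mathcal C$ and at every time,

$$\mathbb E|\mathcal F_t|\le B_0:=\max\Big\{\bar V,\ \tfrac1{60}\min\big\{V,L\sqrt{DV/\bar V}\big\}\Big\}.$$

Then some instance in $\mathcal C$ has a sequence $u$ of per-slot minimizers, of path length at most $P$, with $\mathbb E\,\mathcal R_T(u)\ge\Psi/600$.

*Proof: Appendix C.*

So $q_t$ is the exact minimax unfairness, and $\Psi$ is the minimax regret up to a universal factor. Relaxing the fairness tolerance from $\bar V$ to $B_0$, which can be of order $\sqrt{T(1+P)}$, does not reduce the order of the regret.

The last two theorems concern disparities that are not affine.

**Theorem 4:** Suppose that Assumptions 2–4 hold and each $g_t$ is continuous. Neither $f_t$ nor $g_t$ needs to be convex. Let $P^*$ be the path length of the minimizers computed by Algorithm 2. Then

$$|\mathcal F_t|\le h+q_t,\qquad \mathcal R_T(x^*)\le G(R+P^*)+\frac{GRV}{h}.$$

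If also Assumption 5 holds, the $g_t$ are $L$-Lipschitz and $h=\epsilon$, then

$$\mathcal R_T(x^*)\le G(R+P^*)+\frac{GR(v_1+LP^*)}{\rho}=O(1+P^*).$$

*Proof: Appendix D.*

Algorithm 2 uses more feedback than Algorithm 1, and its regret bound grows as the fairness tolerance shrinks. Both features are unavoidable, already for convex disparities.

**Theorem 5:** The following statements hold for instances with $m=1$ and convex $f_t,g_t$ that satisfy Assumptions 2–5.

(a) Suppose that a randomized algorithm observes $g_t$ in full, but only the value and gradient of $f_t$ at $x_t$. There is a time-invariant instance with $n=\lceil64\ln(4T)\rceil$, $G=10$, $R=2$, $\epsilon=1/4$, $|g_t|\le1/2$ and $P^*=V=0$ on which

$$\mathbb E\big[\mathcal R_T(x^*)+|\mathcal F_T|\big]\ge T/4.$$

(b) Let $0<V/T<\epsilon$ and $V/T\le B\le V/4$. Suppose that an algorithm, even with full feedback, ensures $\max_t|\mathcal F_t|\le B$ almost surely whenever all $v_t\le V/T$. Then on some such instance, with $n=3$ and $P^*$ arbitrarily small,

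$$\mathbb E\,\mathcal R_T(x^*)\ge\frac{GRV}{40\min\{B,\epsilon\}}.$$

*Proof: Appendix E.*

Part (a) applies to LoTFair, so the two bounds of [1] cannot both hold for all convex $g_t$. For $B\ge2V/T$, Algorithm 2 with $h=\min\{B/2,\epsilon\}$ matches part (b) up to a constant factor and the term $G(R+P^*)$.

## VI. Conclusion

For affine disparities, immediate repayment attains the smallest possible accumulated unfairness together with minimax dynamic regret. For non-affine disparities, first-order feedback is insufficient, while a threshold rule with a per-slot oracle succeeds without convexity.

The lower bounds of Theorem 3 let the dimension grow with the other parameters, so sharper bounds may hold in a fixed dimension. As in the main theorems of [1], the comparators are fair in every slot, and we make no claim against the offline optimum that is fair only in total. The oracle in Algorithm 2 may be expensive, and we have not evaluated either algorithm experimentally.

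## Appendix A: Proof of Theorem 1

Write $\Delta_t=g_t-g_{t-1}$. Every $y_t^i$ lies in $\mathcal Z_{t-1}$ and $g_{t-1}$ is affine. Hence $g_{t-1}(y_t)=0$ and $g_{t-1}(x_t)=\theta_tg_{t-1}(z_t)$. This vector points opposite to $\mathcal F_{t-1}$ and has norm $\epsilon_{t-1}\theta_t=\min\{|\mathcal F_{t-1}|,\epsilon_{t-1}\}$. Since $\mathcal F_t=\mathcal F_{t-1}+g_{t-1}(x_t)+\Delta_t(x_t)$,

$$|\mathcal F_t|\le|\mathcal F_{t-1}|-\epsilon_{t-1}\theta_t+|\Delta_t(x_t)|\le(|\mathcal F_{t-1}|-\epsilon)_++v_t. \tag{15}$$

Induction gives $|\mathcal F_t|\le q_t$.

For later use, define $\theta_{T+1}$ by (3). Summing the first inequality in (15) and using $\epsilon\theta_{T+1}\le|\mathcal F_T|$ gives

$$\epsilon\sum_{t=1}^{T+1}\theta_t\le V. \tag{16}$$

Now suppose that Assumption 5 holds. Let $t_0$ be the first $t\in\{2,\dots,T\}$ with $q_{t-1}\le\epsilon$, or $T+1$ if there is none. For $2\le t<t_0$ we have $q_t\le q_{t-1}-\rho$. Thus $0\le q_{t_0-1}\le v_1-(t_0-2)\rho$, so $t_0\le2+v_1/\rho$. For $t\ge t_0$, induction gives $q_t=v_t\le\bar V<\epsilon$. Finally, $t_0=2$ if $v_1\le\epsilon$. ∎

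## Appendix B: Proof of Theorem 2

Fix a comparator $u$. Let $d_t^i=\|y_{t+1}^i-y_t^i\|$, $s_t=(\theta_t-\bar\theta_t)_+$ and

$$\mathcal Q=GR\sum_{t=1}^T\big[\ell_t(x_t)-\ell_t(u_t)+3\theta_t\big].$$

Convexity of $f_t$ gives

$$\mathcal R_T(u)+3GR\sum_{t=1}^T\theta_t\le\mathcal Q. \tag{17}$$

Since $g_t(y_t^i)=\Delta_t(y_t^i)$, we have $e_t^i\le\kappa_t$. By induction, $0\le\theta_{t+1}^i\le\kappa_t\le1$. The proof uses two lemmas.

**Lemma 1:** Let $\Lambda_1,\dots,\Lambda_T\ge G$ be any numbers, and let $H=(\sum_t\Lambda_t^2)^{1/2}$. Either $\mathcal Q\le4H\sqrt D$, or some expert $i$ satisfies

$$\mathcal Q\le9H\sqrt D+\sum_{t=1}^T\big[4GR(\theta_t^i+s_t)-(\Lambda_t-G)d_t^i\big]. \tag{18}$$

*Proof: Appendix F.*

**Lemma 2:** Suppose that Assumption 5 holds, and let $A_t=1+v_t/\rho$. Then $(\sum_tA_t^2)^{1/2}\le W$ and, for every expert $i$,

$$\sum_{t=1}^T\theta_t^i\le\frac L\epsilon\sum_{t=1}^{T-1}A_{t+1}d_t^i,\qquad \sum_{t=1}^Ts_t\le3W.$$

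*Proof: Appendix G.*

*Part (a).* Take $\Lambda_t=G$, so that $H=G\sqrt T$. We have $\sum_t\theta_t^i\le\sum_t\kappa_t\le V/\epsilon$ and $s_t\le\theta_t$. In either case of Lemma 1, (17) gives

$$\mathcal R_T(u)\le9G\sqrt{TD}+\frac{4GRV}{\epsilon}+GR\sum_{t=1}^T\theta_t.$$

Now (16) yields (11).

*Part (b).* Let $\Gamma=LR/\epsilon\ge2$. Take $\Lambda_t=G+4G\Gamma A_{t+1}$ for $t<T$, and $\Lambda_T=G$. Lemma 2 shows that $4GR\sum_t\theta_t^i\le\sum_t(\Lambda_t-G)d_t^i$ for every $i$. By the triangle inequality,

$$H\le G\sqrt T+4G\Gamma W\le4.5\,G\Gamma W.$$

In either case of Lemma 1, using $R\le\sqrt D$ and $\Gamma\ge2$,

$$\mathcal Q\le9H\sqrt D+12GRW\le47\,G\Gamma W\sqrt D. \tag{19}$$

Together with (17), this proves (12).

*Part (c).* Here $\min\{|\mathcal F_t|,\epsilon\}=\epsilon\theta_{t+1}$, so the bound by $V$ is (16). For the other bound, we first show that

$$f_t(x_t)-f_t(x_t^*)\ge-GR(\theta_t+\theta_{t+1}).$$

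Let $a=g_t(x_t)$. The claim is clear if $a=0$. Otherwise choose $z\in\mathcal X$ with $g_t(z)=-\epsilon a/|a|$, and put $\lambda=|a|/(|a|+\epsilon)$. Then $(1-\lambda)x_t+\lambda z\in\mathcal Z_t$, so $f_t(x_t^*)\le f_t(x_t)+GR\lambda$. The claim follows from

$$\lambda\le\min\Big\{1,\frac{|\mathcal F_{t-1}|+|\mathcal F_t|}{\epsilon}\Big\}\le\theta_t+\theta_{t+1}.$$

Summing the claim gives $\mathcal R_T(x^*)\ge-GR(2\sum_{t\le T}\theta_t+1)$. Inequality (17) with $u=x^*$ then gives $\sum_{t\le T}\theta_t\le\mathcal Q/(GR)+1$. By (19) and $2\epsilon\le LR\le LW\sqrt{D^*}$,

$$\epsilon\sum_{t=1}^{T+1}\theta_t\le47LW\sqrt{D^*}+2\epsilon\le48LW\sqrt{D^*}.\qquad∎$$

## Appendix C: Proof of Theorem 3

In both parts the instance is drawn from a finite family before play begins. A lower bound on the average therefore holds for some fixed instance.

### A. Unfairness

Let $s$ attain the maximum in (10), and fix an integer $N$. Let $\mathcal X$ be a simplex of diameter at most $R$, with vertices indexed by $(\sigma,j)\in\{-1,1\}\times\{1,\dots,N\}^T$. An affine function on $\mathcal X$ is specified by its values at the vertices. Take all losses to be zero, and let $g_r(\sigma,j)=\sigma\epsilon$ for $0\le r<s$.

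The number $\mu=\mathbb E[\mathcal F_{s-1}+g_0(x_s)]$ does not depend on later functions. Suppose that $\mu\ge0$. Draw $J$ uniformly from $\{1,\dots,N\}^T$, put $M=\epsilon+\max_rv_r$, and define

$$g_r(\sigma,j)=\min\big\{M,\;g_{r-1}(\sigma,j)+v_r\mathbf 1[j_r\ne J_r]\big\},\qquad r\ge s.$$

The change in slot $r$ is at most $v_r$. The margin condition holds because $g_r(\pm1,J)=\pm\epsilon$. Also $g_r\ge-\epsilon$ everywhere.

The coordinate $J_r$ is independent of $(x_r,g_{r-1})$. By the choice of $M$,

$$\mathbb E g_s(x_s)=\mathbb E g_0(x_s)+(1-\tfrac1N)v_s,\qquad \mathbb E g_r(x_r)\ge-\epsilon+(1-\tfrac1N)v_r\quad(r>s).$$

Hence $\mathbb E\mathcal F_t\ge\mu+q_t-\frac1N\sum_rv_r$, which is at least $q_t-\delta$ for large $N$. If $\mu<0$, subtract the increments, truncate at $-M$, and apply the same argument to $-\mathcal F_t$.

### B. Regret

We have $\Psi\le\Psi_1+\Psi_2+\Psi_3$, where

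$$\Psi_1=G\sqrt{TD},\qquad\Psi_2=\frac{GR}\epsilon\min\{V,L\sqrt{DT}\},\qquad\Psi_3=\frac{GR}\epsilon\min\Big\{V,\frac{L\sqrt{D\bar VV}}\rho\Big\}.$$

*Construction.* The parameters are an integer $1\le\tau\le T$ and numbers $0\le\nu\le\omega\le\bar V$ with $\omega\tau\le V$. Set

$$b=1+\lfloor P/R\rfloor,\quad k=\lceil\tau/b\rceil,\quad r=\frac R2,\quad w=\frac r{\sqrt k},\quad\beta=\min\Big\{\frac\omega2,\frac{LR}{8\sqrt k}\Big\}.$$

Choose $N\ge1$ with $\nu/N\le\epsilon-\nu$. Write $x=(\xi,\alpha,\zeta)\in\mathbb R^k\times\mathbb R\times\mathbb R^{N+1}$, and let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of the last factor. Let $\mathcal X$ be the convex hull of

- the cube $[-w,w]^k\times\{0\}\times\{0\}$;
- the points $(0,r,r\mathbf e_j)$ for $j=1,\dots,N$;
- the point $(0,0,r\mathbf e_0)$.

Its diameter is $2r=R$. On $\mathcal X$ we have $|\xi_i|\le w$, $\zeta\ge0$ and $\sum_{j\ge1}\zeta_j=\alpha$.

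For $0\le t\le\tau$, draw independent uniform $\sigma_t\in\{-1,1\}$ and $J_t\in\{1,\dots,N\}$. Let $i(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$, and set

$$g_t(x)=\beta\Big(1-\frac{\sigma_t\xi_{i(t)}}w\Big)-(\beta+\epsilon-\nu)\frac\alpha r-\nu\frac{\zeta_{J_t}}r+\epsilon\frac{\zeta_0}r.$$

For $t>\tau$, let $g_t=g_\tau$.

On the cube, $g_t\in[0,2\beta]$. At $(0,r,r\mathbf e_j)$ its value is $-\epsilon+\nu\mathbf 1[j\ne J_t]$, and at $(0,0,r\mathbf e_0)$ its value is $\beta+\epsilon$. Thus $g_t$ has margin $\epsilon$, and $v_t\le\max\{2\beta,\nu\}\le\omega$ for $t\le\tau$. Its gradient has norm at most

$$\frac{\beta\sqrt k+\beta+2\epsilon}{r}\le\frac{4(\beta\sqrt k+\epsilon)}R\le L.$$

So the constraints meet the requirements of $\mathcal C$.

Split the first $\tau$ slots into at most $b$ consecutive blocks of length at most $k$. Within a block, let $u_t$ be one fixed point of the cube with $\xi_{i(t')}=\sigma_{t'}w$ for every slot $t'$ of the block. After slot $\tau$, keep $u_t=u_\tau$. Then $g_t(u_t)=0$, and the path length is at most $(b-1)R\le P$.

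Note that $R^2b\ge D/3$. If $k=1$, then $\beta=\omega/2$, because $LR/8\ge\epsilon$. If $k\ge2$, then $k\le2\tau/b$. Since $8\sqrt6<20$, both cases give

$$\beta\tau\ge\min\big\{\omega\tau/2,\;L\sqrt{D\tau}/20\big\}. \tag{20}$$

*The term $\Psi_1$.* This is the usual block argument for dynamic regret, as in [9]. Take $\tau=T$, $\omega=\nu=0$ and $f_t(x)=G(w-\sigma_t\xi_{i(t)})$. Then $f_t\ge0=f_t(u_t)$, and the learner's expected loss is $Gw$ in each slot. Since $b\le T$, we have $k\le2T/b$. The expected regret is therefore

$$GwT\ge\frac{G\sqrt{TD}}{2\sqrt6}\ge\frac{\Psi_1}5.$$

If $V\le60\bar V$, then $\Psi\le\Psi_1+60GR\le61\Psi_1$, and the proof is complete. Assume from now on that $V>60\bar V$. Then $L\sqrt{DV/\bar V}\ge8\epsilon\sqrt{60}>60\bar V$, so

$$B_0=\tfrac1{60}\min\big\{V,L\sqrt{DV/\bar V}\big\}.$$

*The cost of repayment.* Take $f_t(x)=G\alpha$, so that again $f_t\ge0=f_t(u_t)$. Let $\alpha_t$ be the $\alpha$-coordinate of $x_t$. Since $(\sigma_t,J_t)$ is independent of $x_t$,

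$$\mathbb E g_t(x_t)\ge\beta-\big(\beta+2(\epsilon-\nu)\big)\frac{\mathbb E\alpha_t}r\qquad(t\le\tau).$$

Both parameter choices below satisfy $\omega\tau\ge V/2$ and $\tau\ge V/(2\bar V)$. By (20), they give $\beta\tau\ge2B_0$. Summing over $t\le\tau$ and using $\mathbb E\mathcal F_\tau\le B_0$, we obtain

$$\mathbb E\,\mathcal R_T(u)\ge G\sum_{t\le\tau}\mathbb E\alpha_t\ge\frac{GR}4\cdot\frac{\beta\tau}{\beta+2(\epsilon-\nu)}. \tag{21}$$

*The term $\Psi_2$.* Take $\tau=T$, $\omega=V/T$ and $\nu=0$. Then $\beta+2\epsilon\le5\epsilon/2$. By (20) and (21), the expected regret is at least $\Psi_2/200$.

*The term $\Psi_3$.* If $\bar V<\epsilon/2$, then $\sqrt{\bar VV}/\rho\le\sqrt T$, so $\Psi_3\le\Psi_2$. Otherwise $\rho\le\bar V$. Take $\tau=\lfloor V/\bar V\rfloor$ and $\omega=\nu=\bar V$. By (20),

$$\frac{\beta\tau}{\beta+2\rho}\ge\frac13\min\Big\{\tau,\frac{\beta\tau}\rho\Big\}\ge\frac13\min\Big\{\frac\tau2,\frac{L\sqrt{D\tau}}{20\rho}\Big\}.$$

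We have $\tau\ge V/(2\epsilon)\ge\bar VV/(2\epsilon^2)$. Hence (21) is at least $\Psi_3/360$.

Since $5+200+360<600$, one of the constructions has expected regret at least $\Psi/600$. ∎

## Appendix D: Proof of Theorem 4

Call $t$ a repayment slot if $|\mathcal F_{t-1}|\ge h$, and let $N$ be the number of such slots. Slot 1 is not among them.

In a repayment slot, $|\mathcal F_t|\le(|\mathcal F_{t-1}|-\epsilon)_++v_t$. In any other slot, $g_{t-1}(x_t)=0$, so $|\mathcal F_t|\le|\mathcal F_{t-1}|+v_t<h+v_t$. Induction gives $|\mathcal F_t|\le h+q_t$.

Since $h\le\epsilon$, a repayment slot also satisfies $|\mathcal F_t|\le|\mathcal F_{t-1}|-h+v_t$. Summing over all slots gives $hN\le V$.

Slot 1 and each repayment slot contribute at most $GR$ to the regret. Every other slot contributes at most $G\|x_t^*-x_{t-1}^*\|$. Hence

$$\mathcal R_T(x^*)\le G(R+P^*)+GRN,$$

which proves the first regret bound.

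Under the additional assumptions, each repayment slot decreases $|\mathcal F_t|$ by at least $\rho$. Slot 1 increases it by at most $v_1$. Every other slot increases it by at most $|g_t(x_{t-1}^*)|\le L\|x_t^*-x_{t-1}^*\|$. Thus $\rho N\le v_1+LP^*$, which proves the second bound. ∎

## Appendix E: Proof of Theorem 5

*Part (a).* Let $\mathcal X$ be the unit ball and $N=4T$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have inner product above $1/4$ with probability at most $e^{-n/32}\le N^{-2}$. A union bound gives unit vectors $a_1,\dots,a_N$ with pairwise inner products at most $1/4$. Define

$$\phi_j(x)=(5\langle a_j,x\rangle-4)_+^2,\qquad\phi=\sum_j\phi_j.$$

Each $\phi_j$ is convex and differentiable. On $\mathcal X$ it takes values in $[0,1]$ and has gradient norm at most $10$. Since $\|a_i+a_j\|\le\sqrt{5/2}<8/5$ for $i\ne j$, at most one $\phi_j$ is nonzero at any point of $\mathcal X$.

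Draw $J$ uniformly from $\{1,\dots,N\}$, and let

$$g_t=\phi-\tfrac12\quad(t\ge0),\qquad f_t=\sum_{j\ne J}\phi_j\quad(t\ge1).$$

The range of $g_t$ is $[-\frac12,\frac12]$. The multiple of $a_J$ with $\phi_J=\frac12$ is fair and has zero loss, so it serves as $x_t^*$ for all $t$. Therefore

$$\mathcal R_T(x^*)-\mathcal F_T=\frac T2-\sum_{t=1}^T\phi_J(x_t).$$

Fix the algorithm's randomness, and consider its run with the loss $\phi$. This run does not depend on $J$ and visits at most $T$ of the sets $\{\phi_j>0\}$. If it avoids $\{\phi_J>0\}$, the actual run receives identical feedback and avoids that set too. This happens with probability at least $1-T/N=3/4$. Thus $\mathbb E\sum_t\phi_J(x_t)\le T/4$, and the claim holds for some value of $J$.

*Part (b).* Let $r=R/2$, $\beta=V/(2T)$ and $0<w\le R/4$. Take $\mathcal X=[-w,w]\times[0,r]^2$, with coordinates $(\xi,\alpha,\zeta)$. For independent uniform signs $\sigma_0,\dots,\sigma_T$, set

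$$g_t(x)=-\beta\Big(1-\frac{\sigma_t\xi}w\Big)+2\epsilon\Big(\frac{2\alpha}r-1\Big)_+-\frac{\epsilon\zeta}r,\qquad f_t(x)=G\alpha.$$

These functions are convex, $g_t$ has margin $\epsilon$, and $v_t\le V/T$. The unique fair minimizer is $x_t^*=(\sigma_tw,0,0)$. Hence $P^*\le2wT$, which can be made arbitrarily small.

Put $B'=\min\{B,\epsilon\}$. We have $g_t\le2\epsilon$ everywhere, and $g_t(x_t)=\mathcal F_t-\mathcal F_{t-1}\le2B$. So $g_t(x_t)\le2B'$. Let $I_t$ indicate that the $\alpha$-coordinate of $x_t$ exceeds $r/2$. When $I_t=0$, we have $\mathbb E[g_t(x_t)\mid x_t]\le-\beta$. It follows that

$$-\frac V4\le\mathbb E\mathcal F_T\le-\frac V2+(\beta+2B')\sum_t\mathbb EI_t.$$

Since $\beta\le B'/2$, this gives $\sum_t\mathbb EI_t\ge V/(10B')$. The regret is at least $(GR/4)\sum_tI_t$, and averaging over the signs completes the proof. ∎

## Appendix F: Proof of Lemma 1

We always have $\mathcal Q\le4GRT$. We may therefore assume that $H\sqrt D\le GRT$.

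*Aggregation.* Since $\ell_t$ is affine, (7) and (8) give

$$\langle p_t,c_t\rangle=(1-\bar\theta_t)\ell_t(y_t)+4\bar\theta_t.$$

Using $\ell_t(z_t)\le1$, we obtain

$$\ell_t(x_t)+3\theta_t\le(1-\theta_t)\ell_t(y_t)+4\theta_t=\langle p_t,c_t\rangle+(\theta_t-\bar\theta_t)\big(4-\ell_t(y_t)\big)\le\langle p_t,c_t\rangle+4s_t.$$

Exponential weights with losses in $[0,1]$, rate $\gamma$ and prior $p_1$ has regret at most $\gamma^{-1}\ln(1/p_1^i)+\gamma T/8$ against expert $i$ [16, Ch. 2]. Apply this to the losses $c_t^i/4$, with $\gamma=T^{-1/2}$ and $p_1^i\ge2^{-|i|}/3$:

$$\sum_t\big(\langle p_t,c_t\rangle-c_t^i\big)\le4\sqrt T\big(\ln3+|i|\ln2+\tfrac18\big)\le5\cdot2^{|i|}\sqrt T.$$

Since $c_t^i\le\ell_t(y_t^i)+4\theta_t^i$, every expert satisfies

$$\mathcal Q\le\sum_t\langle\nabla_t,y_t^i-u_t\rangle+4GR\sum_t(\theta_t^i+s_t)+5\cdot2^{|i|}GR\sqrt T. \tag{22}$$

*A single expert.* Since $u_t\in\mathcal Z_t$, the optimality condition of the projection (5) gives

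$$2\eta_i\langle\nabla_t,y_{t+1}^i-u_t\rangle\le\|y_t^i-u_t\|^2-\|y_{t+1}^i-u_t\|^2-(d_t^i)^2.$$

For $t\ge2$ we have $\|y_t^i-u_t\|^2-\|y_t^i-u_{t-1}\|^2\le2R\|u_t-u_{t-1}\|$. The differences of squared distances therefore sum to at most $R^2+2RP=D$. Also $\langle\nabla_t,y_t^i-y_{t+1}^i\rangle\le Gd_t^i$. Hence

$$\sum_t\big[\langle\nabla_t,y_t^i-u_t\rangle+(\Lambda_t-G)d_t^i\big]\le\frac D{2\eta_i}+\sum_t\Big[\Lambda_td_t^i-\frac{(d_t^i)^2}{2\eta_i}\Big]\le\frac D{2\eta_i}+\frac{\eta_iH^2}2. \tag{23}$$

*Choice of the expert.* Let $\eta^*=\sqrt D/H$. The inequalities $H\ge G\sqrt T$, $R^2\le D\le2TR^2$ and $H\sqrt D\le GRT$ imply

$$T^{-1/2}\le\eta^*/\eta_0\le\sqrt{2T}.$$

So some $\eta_i$ in the grid is within a factor $\sqrt2$ of $\eta^*$. For this $i$, both $D/\eta_i$ and $\eta_iH^2$ are at most $\sqrt2H\sqrt D$. Moreover,

$$2^{|i|}GR\sqrt T=\max\{R^2/\eta_i,\;\eta_iG^2T\}\le\sqrt2H\sqrt D.$$

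Substituting into (22) and (23), and using $6\sqrt2<9$, proves (18). ∎

## Appendix G: Proof of Lemma 2

The bound $(\sum_tA_t^2)^{1/2}\le\sqrt T+\sqrt S/\rho=W$ is the triangle inequality.

*A linear recursion.* For $1\le t<T$ we have $A_{t+1}\le\epsilon/\rho$ and $\kappa_t\le v_t/\epsilon$. Hence $1+\kappa_tA_{t+1}\le A_t$. Suppose that nonnegative numbers satisfy $a_{t+1}\le\kappa_ta_t+b_t$ for $t_1\le t<T$. Then

$$a_t+A_{t+1}a_{t+1}\le A_ta_t+A_{t+1}b_t.$$

Summing, and using $a_T\le A_Ta_T$, gives

$$\sum_{t=t_1}^Ta_t\le A_{t_1}a_{t_1}+\sum_{t=t_1}^{T-1}A_{t+1}b_t. \tag{24}$$

*The experts' shares.* Since $g_t(y_{t+1}^i)=0$, we have $e_t^i\le Ld_t^i/\epsilon$. By (6), $\theta_{t+1}^i\le\kappa_t\theta_t^i+Ld_t^i/\epsilon$. Applying (24) with $t_1=1$ and $\theta_1^i=0$ gives the bound on $\sum_t\theta_t^i$.

*The true share.* Let $t_0$ be as in Appendix A, and let $t_0\le t<T$. Then $|\mathcal F_{t-1}|\le\epsilon$, so (15) gives $|\mathcal F_t|\le|\Delta_t(x_t)|$. Also $v_t<\epsilon_t$, so the truncations in (6) are inactive. Put $\bar e_t=\sum_iw_t^ie_t^i\in[0,\kappa_t]$. Since $\Delta_t$ is affine and $\Delta_t(y_t^i)=g_t(y_t^i)$,

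$$\theta_{t+1}\le\frac{|\Delta_t(x_t)|}{\epsilon_t}\le(1-\theta_t)\bar e_t+\theta_t\kappa_t.$$

The weights (8) make the experts obey the same recursion on average:

$$\sum_ip_t^i\theta_{t+1}^i=(1-\bar\theta_t)\bar e_t+\bar\theta_t\kappa_t.$$

Since $c_t^i\in[0,4]$, we have $p_{t+1}^i\ge p_t^ie^{-1/\sqrt T}\ge p_t^i(1-T^{-1/2})$. Hence $\bar\theta_{t+1}\ge\sum_ip_t^i\theta_{t+1}^i-T^{-1/2}$. Subtracting gives

$$\theta_{t+1}-\bar\theta_{t+1}\le(\kappa_t-\bar e_t)(\theta_t-\bar\theta_t)+T^{-1/2}.$$

As $0\le\kappa_t-\bar e_t\le\kappa_t$, this implies $s_{t+1}\le\kappa_ts_t+T^{-1/2}$.

If $t_0\le T$, then (24), the bound $s_{t_0}\le1$ and the Cauchy–Schwarz inequality give

$$\sum_{t=t_0}^Ts_t\le A_{t_0}+\frac1{\sqrt T}\sum_{t=1}^TA_t\le2W.$$

Finally, $s_1=0$ and $s_t\le1$, so the slots before $t_0$ contribute at most $t_0-2\le v_1/\rho\le W$. Thus $\sum_ts_t\le3W$. ∎
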